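# Sharp Depthwise Learning-Rate Laws for Post-Norm and Pre-Norm Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferring a learning rate from a shallow Transformer to a deep one requires knowing how one gradient step scales with depth. Wu et al. (2026) obtained the law $\eta^\star=\Theta(L^{-3/2})$ for the arithmetic-mean maximal-update learning rate, for both post-norm and pre-norm Transformers, under assumptions on how tangent vectors propagate. We remove these assumptions and compute the rate, at large width and then large depth, for networks with softmax attention, LayerNorm, ReLU feedforward branches and mini-batches. The update energy is cubic in a *normalized depth* determined by the placement of LayerNorm. For post-norm networks this proves the $-3/2$ law and gives its exact constant. For pre-norm networks the law is false: the rate is asymptotic to an explicit multiple of $L^{-1/2}(\log L)^{-3/2}$. The activation also matters. With GELU, the post-norm rate decays exponentially already for one token.

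## 1 Introduction

Learning-rate searches become expensive as networks grow, so it is common to tune a small model and extrapolate. Maximal Update Parametrization ($\mu$P) supports this across width by keeping feature updates of constant size (Yang et al., 2021). Across depth the learning rate has to change. For ReLU MLPs, Jelassi et al. (2023) found the factor $L^{-3/2}$.

Wu et al. (2026) extend this law to CNNs, ResNets and Transformers by fixing the average update energy over depth. Their Transformer result is conditional. It assumes that Jacobians preserve tangent overlaps up to depth-independent factors, and it imports the cubic growth of the energy from the sequential case. It gives no constant, and it predicts the same exponent for either placement of LayerNorm.

This paper analyzes the Transformer directly. We derive an exact recursion for the update energy at infinite width and solve it at large depth. Table 1 shows the outcome.

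**Table 1.** Depth dependence of the maximal-update learning rate.

| Architecture | Wu et al. (2026), conditional | This paper |
|---|---|---|
| Post-norm, ReLU | $\Theta(L^{-3/2})$ | $L^{-3/2}$, exact constant |
| Post-norm, skip weight $1\le\alpha=o(\sqrt L)$ | not treated | $(L/\alpha^2)^{-3/2}$, exact constant |
| Pre-norm, ReLU | $\Theta(L^{-3/2})$ | $L^{-1/2}(\log L)^{-3/2}$, exact constant |
| Post-norm, GELU, one token | $\Theta(L^{-3/2})$ | exponential, explicit rate |

**Main contributions.**

- We prove a cubic law for the update energy that covers mixed placements of LayerNorm, arbitrary inputs, and bidirectional or causal attention (Proposition 1).
- We obtain sharp asymptotics for post-norm and pre-norm networks, including the dependence on batch size (Propositions 2 and 3).
- For one token, we determine which activations vanishing at zero obey the $-3/2$ law (Proposition 4).

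**Organization.** Sec. 2 discusses earlier work. Sec. 3 defines the model and states the results, and Sec. 4 relates them to reported experiments. Secs. 5 and 6 give conclusions and limitations. The proofs are in Appendices A–D.

## 2 Related Works

**Maximal updates and depth.** The arithmetic-mean criterion is due to Zhang et al. (2025) and Wu et al. (2026). Zhang et al. (2026) extend it to general computation graphs, taking both an overlap closure and the cubic energy growth as hypotheses. Chizat and Netrapalli (2024) relate feature speed to the first two spectral moments of a hidden-layer tangent kernel, and treat ReLU MLPs and linear ResNets with one input. We use the same kernel. Bordelon et al. (2024) and Yang et al. (2023) study branches scaled by $L^{-1/2}$, a regime in which our normalized depth stays bounded.

**Placement of normalization.** Xiong et al. (2020) compare gradient sizes in pre-norm and post-norm Transformers. Our normalized depth is essentially the quantity used by Liu et al. (2020), who estimate the squared output change under a perturbation *independent of the weights* as $O(\log L)$ for pre-norm and $O(L)$ for post-norm. A gradient step depends on the weights, and we show that its energy is cubic in this quantity. Everett (2026) studies how the branch-to-skip ratio controls Jacobian rank. Doshi et al. (2023) compute Jacobian norms in normalized residual networks, including the excess gain of GELU that drives Proposition 4.

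**Signal propagation.** Hron et al. (2020) study attention with infinitely many heads, and Dinan et al. (2023) derive mean tangent kernels for Transformers. The mean is not enough here, because its square is of lower order than the update energy. The leading term comes from the spread of the Jacobian spectrum, studied for MLPs by Pennington et al. (2017). Token collapse was identified by Dong et al. (2021) and Noci et al. (2022). For ReLU networks without attention, the angle law $3\pi/\ell$ and the off-diagonal kernel ratio $1/4$ are known (Hayou et al., 2019; Xiao et al., 2020). We prove the versions of these facts needed for softmax attention.

## 3 Methods

### 3.1 Initialization and architectural conventions

**Notation.** A mini-batch has $B$ sequences of $N$ tokens, and $m=BN$. Sequences are indexed by $a,b$ and tokens by $i,j$. The width is $d$. There is an even number $L$ of depth units. Odd units are attention updates and even units are feedforward (FFN) updates. The map $\mathrm{LN}$ centers each token and rescales it to norm $\sqrt d$.

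**Branches.** Each branch has the form $F_\ell(x)=U_\ell\psi(W_\ell x)$. The matrices act token by token, and $\psi$ acts separately on groups of coordinates that we call *cells*.

- In attention, a cell is a head of fixed dimension $n$, and there are $d/n$ cells. A head returns $\sum_jP_{ij}\mathsf v_j$, where $P_{ij}\propto\exp(\langle\mathsf q_i,\mathsf k_j\rangle/\sqrt n)$ over the tokens $j$ visible to $i$. The mask is fixed. Tokens see only their own sequence, and every token sees the first token of that sequence.
- In an FFN, a cell is one ReLU neuron. We put $n=1$, and there are $\gamma d$ cells for a fixed integer $\gamma\ge1$.

Thus $U_\ell$ has fan-in $\gamma_\ell d$, where $\gamma_\ell=1$ for odd $\ell$ and $\gamma_\ell=\gamma$ for even $\ell$.

**Depth units.** The inputs are fixed nonzero vectors $\xi_i$ of fixed dimension, which may include positional codes. Set $z_{0,i}=x_{0,i}=\mathrm{LN}(W_0\xi_i)$ and

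$$
z_\ell=\begin{cases}\alpha_\ell x_{\ell-1}+F_\ell(x_{\ell-1})&\text{(post-norm unit, }\alpha_\ell\ge1),\\ z_{\ell-1}+F_\ell(x_{\ell-1})&\text{(pre-norm unit),}\end{cases}
\qquad x_\ell=\mathrm{LN}(z_\ell).
$$

All these weights are independent $\mathcal N(0,\sigma^2/\mathrm{fan}_{\rm in})$, with $\sigma>0$ fixed. Wu et al. take $\sigma^2=2$ and $\alpha_\ell=1$. The unit types and skip weights form the *schedule*, which may depend on $L$.

**Head and loss.** The output for sequence $a$ is $f_a=W_{\rm out}\sum_{k=1}^Np_kx_{L,(a,k)}$, where $p$ is a probability vector. The output dimension $n_{\rm out}$ is fixed. The entries of $W_{\rm out}$ are independent $\mathcal N(0,\varsigma_d^2/d)$, with $0<\varsigma_d\to\varsigma<\infty$. The fan-in head has $\varsigma_d=1$ and the $\mu$P head has $\varsigma_d=d^{-1/2}$.

The loss is $\mathcal L=B^{-1}\sum_a l(f_a,y_a)$, where $\nabla_f l$ is continuous in $f$ and is $O(1+|f|+|y|)$. The labels are square integrable and independent of the weights. The loss enters our results through

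$$
R_{ab}=B^{-2}\,\mathbb E\langle\nabla l(f,y_a),\nabla l(f,y_b)\rangle,\qquad
\rho_1=\sum_aR_{aa},\qquad \rho_2=\sum_{a\ne b}R_{ab},
$$

where $f\sim\mathcal N(0,\varsigma^2I)$ is independent of the labels. We assume $\rho_1>0$.

For i.i.d. labels, all entries of $R$ are nonnegative. In the model of Wu et al., with a fan-in head, $l=|f-y|^2/(2n_{\rm out})$ and centered labels of variance $\sigma_y^2$, one has $R=(\mathbf 1\mathbf 1^\top+\sigma_y^2I)/(n_{\rm out}B^2)$.

### 3.2 The arithmetic-mean criterion and normalized depth

**Update budget.** Let $\Delta x_\ell$ be the linearized change of $x_\ell$ on the batch after one gradient step of size $\eta$ on all weights. Following Wu et al., define

$$
S_\ell(\eta)=\frac{\mathbb E|\Delta x_\ell|^2}{md},\qquad \frac1L\sum_{\ell=1}^LS_\ell(\eta^\star)=1 .
$$

Appendix A proves that $\mathcal E_\ell=\lim_{d\to\infty}S_\ell(\eta)/(\eta^2\varsigma_d^2d)$ exists. Hence

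$$
\hat\eta_x:=\lim_{d\to\infty}\varsigma_d\sqrt d\,\eta^\star=\Big(\frac1L\sum_{\ell=1}^L\mathcal E_\ell\Big)^{-1/2}.
$$

Define $\hat\eta_z$ in the same way from $\Delta z_\ell$. The convention of Wu et al. corresponds to $\hat\eta_x$ for post-norm networks and to $\hat\eta_z$ for pre-norm networks.

**Normalized depth.** Put $v_\ell=\sigma^4$ for attention and $v_\ell=\sigma^4/2$ for an FFN. Let $s_0=1$. Let $s_\ell=\alpha_\ell^2+v_\ell$ at a post-norm unit and $s_\ell=s_{\ell-1}+v_\ell$ at a pre-norm unit. Define

$$
t_\ell=v_\ell/s_\ell,\qquad \tau_\ell=t_1+\dots+t_\ell .
$$

We call $\tau_\ell$ the normalized depth. Note that $t_\ell\le\sigma^4/(1+\sigma^4)<1$.

We consider schedules with $t_{2k-1}/3\le t_{2k}\le t_{2k-1}$ for all $k$. This is automatic when the FFN unit is pre-norm, or when both units of the block are post-norm with the same skip weight. It therefore covers every stack of ordinary pre-norm and post-norm blocks. Unless stated otherwise, constants may depend on the data fixed in Sec. 3.1, but not on $L$ or the schedule.

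### 3.3 Depthwise scaling for general schedules

**Proposition 1 (Cubic law in normalized depth).** *Suppose $R$ has nonnegative entries. There are constants $c_1,c_2,c_3>0$ such that, for every $L$ and every schedule,*

$$
c_1\tau_\ell^3-c_3\le\mathcal E_\ell\le c_2\tau_\ell^3+c_3\qquad(1\le\ell\le L).
$$

*Consequently $\hat\eta_x=\Theta\big((L^{-1}\sum_\ell\tau_\ell^3)^{-1/2}\big)$ whenever $L^{-1}\sum_\ell\tau_\ell^3\to\infty$.*

For ordinary post-norm networks $\tau_\ell=\Theta(\ell)$. This gives the conclusion of Wu et al. without their propagation assumptions.

**Proof.** See Appendix C.

### 3.4 Depthwise scaling for post-norm Transformers

**Setup.** Call the batch *separated* if no input token is a positive multiple of an input token from another sequence. Tokens may repeat within a sequence. We now allow entries of $R$ of either sign. Define

$$
\Phi(u)=\frac{B+15}{48B}\rho_1u^3+\frac{B+6}{96B}\rho_2u^6,\qquad
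\bar\Phi=\int_0^1\Phi=\frac{B+15}{192B}\rho_1+\frac{B+6}{672B}\rho_2 .
$$

Since $R$ is positive semidefinite, $\rho_2\ge-\rho_1$, so $\Phi>0$ on $(0,1]$.

**Proposition 2 (Sharp post-norm law).** *Let the batch be separated. Let all units be post-norm with a common skip weight $\alpha\ge1$, where $\alpha^2=o(L)$. Put $t_A=\sigma^4/(\alpha^2+\sigma^4)$ and $t_F=\sigma^4/(2\alpha^2+\sigma^4)$. As $L\to\infty$,*

$$
\hat\eta_x\sim\frac{\sigma^2\,(L/2)^{-3/2}}{\big(2t_A+(1+\gamma)t_F\big)\sqrt{\big(2t_A+2t_F-(1-2/\gamma)t_F^2\big)\,\bar\Phi}} .
$$

The constant does not depend on the inputs, the sequence length, the head dimension, the mask or the pooling vector. For $\sigma^2=2$, $\gamma=4$, $\alpha=1$ and $B=1$, the rate is approximately $2.41\,\rho_1^{-1/2}L^{-3/2}$. Skip weights growing as powers of $L$ produce every exponent in $[-3/2,0)$.

**Proof.** See Appendix C.

### 3.5 Depthwise scaling for pre-norm Transformers

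**Proposition 3 (Sharp pre-norm law).** *Let the batch be separated and let all units be pre-norm. As $L\to\infty$,*

$$
\hat\eta_z\sim\frac{\sqrt{12/\Phi(1)}}{5+\gamma}\,L^{-1/2}(\log L)^{-3/2},\qquad
\hat\eta_x\sim\frac{3\sigma^2}{(5+\gamma)\sqrt{2\Phi(1)}}\,(\log L)^{-3/2}.
$$

*If $R$ has nonnegative entries, the same orders hold for every batch.*

So the $-3/2$ law underestimates the pre-norm rate by a factor of order $L/(\log L)^{3/2}$. Removing the final LayerNorm does not restore the law. With the fan-in head and squared loss of Wu et al., the rate then becomes $\hat\eta_z=\Theta((L\log L)^{-3/2})$.

**Proof.** See Appendix C, which also proves the last claim.

### 3.6 Depthwise scaling for other activations

**Setup.** Take $N=B=1$ and $\alpha_\ell=1$. Replace ReLU by a nonzero, continuous, piecewise $C^1$ function $\phi$ with polynomially bounded derivative and $\phi(0)=0$. For $u\sim\mathcal N(0,\sigma^2)$, put

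$$
v_F=\sigma^2\,\mathbb E\phi(u)^2,\qquad \chi=\sigma^2\,\mathbb E\phi'(u)^2/\mathbb E\phi(u)^2 .
$$

**Proposition 4 (Dependence on the activation).** *We have $\chi\ge1$, with equality exactly when $\phi$ is linear on each half-line. If $\chi=1$, the post-norm rate is $\Theta(L^{-3/2})$. If $\chi>1$, then*

$$
\hat\eta_x=\Theta\Big(\Big(\frac{1+\chi v_F}{1+v_F}\Big)^{-L/2}\Big)\ \ \text{(post-norm)},\qquad
\hat\eta_z=\Theta\big(L^{-1/2-\beta}(\log L)^{-1/2}\big)\ \ \text{(pre-norm)},
$$

*where $\beta=(\chi-1)v_F/(\sigma^4+v_F)$.*

GELU, SiLU and tanh fall in the second case.

**Proof.** See Appendix D.

## 4 Relation to Reported Experiments

We ran no experiments. Wu et al. fit slopes between $-1.18$ and $-1.44$ for their baseline post-norm Vision Transformers, and $-1.13$ for a pre-norm model. The function $L^{-1/2}(\log L)^{-3/2}$ has local slope $-\frac12-\frac{3}{2\log L}$, which is about $-1.22$ at $L=8$ and $-0.93$ at $L=32$. The two laws can therefore be hard to distinguish over a short range of depths. This comparison is only suggestive, since those experiments select the learning rate by training loss.

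## 5 Conclusion

In wide ReLU Transformers, the one-step update energy of the normalized features grows as the cube of normalized depth. That depth is linear in $L$ for post-norm networks and logarithmic for pre-norm networks. The $-3/2$ law thus holds for the first family, with an explicit constant, and must be replaced for the second.

## 6 Limitations and Future Work

**Order of limits.** Width tends to infinity before depth, with head dimension, sequence length and batch size fixed. We do not treat depth comparable to width or a fixed number of heads. The numerical constant in the LayerNorm denominator is set to zero.

**Scope.** The criterion concerns one linearized SGD step, and we make no claim about optimal rates for full training or for Adam. Proposition 4 is proved for one token only. We do not revisit the CNN and ResNet statements of Wu et al.

## Appendix A. The Update Energy at Infinite Width

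Here $L$ and the schedule are fixed. We drop the subscript $\ell$ when considering one unit. An $m\times m$ matrix acts on token-indexed vectors by tensoring with the identity.

### A.1 The limiting recursion

Let $C_0=G_0$ be the Gram matrix of the vectors $\xi_i/|\xi_i|$. Given $C=C_{\ell-1}$, feed one cell with input coordinates that are independent $\mathcal N(0,\sigma^2C)$ vectors over the tokens. Let $D=\sigma^2v^{-1/2}\partial\psi$ be the rescaled Jacobian of that cell, viewed as an $m\times m$ array of blocks. Define

$$
M_{ij}=\frac{\sigma^2}{vn}\mathbb E\langle\psi_i,\psi_j\rangle,\qquad
\mathcal B(A)_{ij}=\frac1n\mathbb E\operatorname{Tr}(DAD^\top)_{ij}.
$$

For attention, $M=\mathbb E[PCP^\top]$, since the values are independent of $P$. For an FFN, the formulas of Cho and Saul (2009) give $M=\kappa(C)$ and $\mathcal B(A)=\kappa'(C)\circ A$. Here $\circ$ is the entrywise product, functions act entrywise, and

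$$
\kappa(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad \kappa'(\cos\vartheta)=1-\frac\vartheta\pi .
$$

All joint moments of $\psi$ and $D$ are continuous in the correlation matrix $C$, because the integrands are polynomially bounded and almost surely continuous.

Let $\tilde G=C_{\ell-1}$ at a post-norm unit and $\tilde G=G_{\ell-1}$ at a pre-norm unit. Set

$$
G_\ell=(1-t)\tilde G+tM,\qquad \Lambda=\operatorname{diag}(G_\ell)^{-1/2},\qquad \Gamma=\Lambda\operatorname{diag}(\tilde G)^{1/2},
$$

$$
C_\ell=\Lambda G_\ell\Lambda=(1-t)\Gamma C\Gamma+t\Lambda M\Lambda. \tag{1}
$$

Starting from $\theta_0=0$, define

$$
T_\ell A=(1-t)\Gamma A\Gamma+t\Lambda\mathcal B(A)\Lambda,\qquad
\theta_\ell=T_\ell\theta_{\ell-1}+\frac t{\sigma^2}\Lambda\big(\gamma_\ell M+\mathcal B(C)\big)\Lambda. \tag{2}
$$

Write $T_{\ell:h}=T_\ell\cdots T_{h+1}$, and let a star denote the Frobenius adjoint. For symmetric $A,A'$, abbreviate

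$$
[\theta;A,A']=\operatorname{Tr}(\theta A\theta A'),\quad A_\Gamma=\Gamma A\Gamma,\quad A_\Lambda=\Lambda A\Lambda,\quad A_{\mathcal B}=\mathcal B^*(A_\Lambda).
$$

Thus $T_\ell^*A=(1-t)A_\Gamma+tA_{\mathcal B}$. With $\theta=\theta_{\ell-1}$, put

$$
\begin{aligned}
Q_\ell(A,A')={}&t(1-t)\big([\theta;A_\Gamma,A'_{\mathcal B}]+[\theta;A_{\mathcal B},A'_\Gamma]\big)+t^2[\theta;A_{\mathcal B},A'_{\mathcal B}]\\
&+\frac{t^2}{\gamma_\ell n}\,\mathbb E\big[\theta+C/\sigma^2;\,D^\top A_\Lambda D,\,D^\top A'_\Lambda D\big].
\end{aligned}\tag{3}
$$

Finally, define $R^{(L)}$ like $R$, but with jointly Gaussian centered outputs $f_a$ satisfying $\operatorname{Cov}(f_a,f_b)=\varsigma^2\big(p^\top(C_L)_{ab}\,p\big)I$. Set $\mu_L=R^{(L)}\otimes pp^\top$ and $\mu_h=T_{L:h}^*\mu_L$.

**Lemma 1 (Exact energy).** *The limit $\mathcal E_\ell$ exists, and*

$$
m\,\mathcal E_\ell=[\theta_\ell;\mu_\ell,I]+\sum_{h=1}^\ell Q_h(\mu_h,T_{\ell:h}^*I). \tag{4}
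$$

*The corresponding limit for $z_\ell$ exists and lies between $s_\ell\min_i(G_\ell)_{ii}\,\mathcal E_\ell$ and $s_\ell\mathcal E_\ell$.*

### A.2 Gaussian contractions

Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. Call a sequence of random matrices $H$ with dimensions $O(d)$ *bounded* if $\limsup_d\mathbb E\operatorname{tr}(H^\top H)^k<\infty$ for all $k\ge1$. Call it *negligible* if all these limits are zero.

By Hölder's inequality for Schatten norms, products of bounded matrices are bounded, and such a product is negligible if one factor is. A bounded matrix of rank $O(1)$ is negligible. Gaussian matrices with independent centered entries of variance $O(1/d)$ are bounded. We write $\approx$ for a negligible difference of matrices, and $\simeq$ for a difference of scalars tending to zero in $L^2$.

**Lemma 2.** *Let $Z$ have i.i.d. $\mathcal N(0,w/d)$ entries, and let $H_1,\dots,H_4$ be bounded and jointly independent of $Z$. Then*

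$$
\operatorname{tr}(ZH_1Z^\top H_2)\simeq w\operatorname{tr}H_1\operatorname{tr}H_2,\qquad \operatorname{tr}(ZH_1ZH_2)\simeq0,
$$

$$
\operatorname{tr}(ZH_1Z^\top H_2ZH_3Z^\top H_4)\simeq w^2\big(\operatorname{tr}H_1\operatorname{tr}H_3\operatorname{tr}(H_2H_4)+\operatorname{tr}H_2\operatorname{tr}H_4\operatorname{tr}(H_1H_3)\big).
$$

*Such traces with an odd number of factors $Z,Z^\top$ are $\simeq0$.*

**Proof.** Condition on the $H_k$ and apply Wick's formula. The displayed terms are the noncrossing pairings of $Z$ with $Z^\top$. Each remaining pairing gives $O(1/d)$ times the normalized trace of a bounded matrix. The gradient of each trace in $Z$ has expected squared norm $O(1/d)$. The Gaussian Poincaré inequality therefore bounds the expected conditional variance by $O(d^{-2})$. ∎

### A.3 Proof of Lemma 1

*Step 1: forward pass.* Given $x_{\ell-1}$, the cells are i.i.d. Given also their outputs, the coordinates of $U\psi$ are i.i.d. centered Gaussian vectors over the tokens. Their empirical means, and their normalized inner products with the skip term, tend to zero.

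By induction and the conditional law of large numbers, the normalized Gram matrices of $z_\ell$ and $x_\ell$ converge in probability to $s_\ell G_\ell$ and $C_\ell$. Cell averages of polynomials in $\psi,D$ converge to their expectations in A.1. These quantities have bounded moments of all orders, so they converge in every $L^k$.

*Step 2: LayerNorm.* Let $\bar z$ denote the centered version of a token $z$. The Jacobian of $\mathrm{LN}$ at $z$ is $\sqrt d/|\bar z|$ times an orthogonal projection of corank two.

To bound this scalar, write $z=e+\lambda g$. Here $e$ is the skip term and, conditionally on $e$ and $\lambda\ge0$, the vector $g$ is standard Gaussian. Split $\bar g$ into its component $g_1$ along $\bar e$ and its orthogonal part $g_\perp$, of dimension $d-2$. Then $\lambda|g_\perp|\le|\bar z|$ and $|\bar e|\le|\bar z|+\lambda|g_1|$, so

$$
|\bar z|^{-1}\le|\bar e|^{-1}\big(1+|g_1|/|g_\perp|\big).
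$$

Negative chi-square moments, which also handle the embedding, and induction show that $\sqrt d/|\bar z|$ has asymptotically bounded moments of every order. Thus, for $\hat z_\ell=s_\ell^{-1/2}\Lambda_\ell z_\ell$, we have $\partial x_\ell/\partial\hat z_\ell\approx I$.

*Step 3: the kernel.* Let $K_\ell=d^{-1}\sum_w(\partial_w\hat z_\ell)(\partial_w\hat z_\ell)^\top$, summed over all scalar weights, with $\hat z_0=z_0$. Since the input dimension is fixed, $K_0\approx0$.

Let $\mathbf D$ be the direct sum of the rescaled Jacobians of all cells in the unit. It is bounded, because cell Jacobians grow polynomially and cell inputs are Gaussian with variance $\sigma^2$. The chain rule gives

$$
J_\ell:=\partial\hat z_\ell/\partial\hat z_{\ell-1}\approx\sqrt{1-t}\,\Gamma+\sqrt t\,\sigma^{-2}\Lambda U\mathbf DW .
$$

With $K=K_{\ell-1}$, it also gives $K_\ell\approx K^{(0)}+K^{(1)}+K^{(1)\top}+K^{(2)}$, where

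$$
\begin{aligned}
K^{(0)}&=(1-t)\Gamma K\Gamma+t\gamma_\ell\sigma^{-2}\Lambda M\Lambda,\\
K^{(1)}&=\sqrt{t(1-t)}\,\sigma^{-2}\Lambda U\mathbf DWK\Gamma,\\
K^{(2)}&=t\sigma^{-4}\Lambda UYU^\top\Lambda,\qquad Y=\mathbf D(WKW^\top+C)\mathbf D^\top .
\end{aligned}
$$

The terms containing $M$ and $C$ come from differentiating in $U$ and $W$, respectively.

*Step 4: conditioning.* We use Gaussian conditioning as in Bolthausen (2014) and Yang (2020). The forward pass uses each branch matrix $Z$ only through $Z\Pi$, where $\Pi$ projects onto the span of its $m$ input vectors. Take an independent copy $Z'$ and put $\tilde Z=Z(I-\Pi)+Z'\Pi$.

Given all earlier matrices and copies, $\tilde Z$ has the law of $Z$ and is independent of $Z\Pi$. By induction, the matrices $\tilde Z$ are mutually independent and independent of the whole forward pass. Also $Z-\tilde Z$ is bounded and has rank at most $m$, so it is negligible.

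We may therefore run the recursion of Step 3 with the matrices $\tilde Z$. In that recursion, $U$ and $W$ are independent of each other and of $(K,\mathbf D)$.

*Step 5: two moments.* Apply Lemma 2 to $U$, with $w=\sigma^2/\gamma_\ell$, and then to $W$, with $w=\sigma^2$. Since $\operatorname{tr}(\mathbf DA\mathbf D^\top)_{ij}\to\gamma_\ell\mathcal B(A)_{ij}$, induction gives $\operatorname{tr}(K_\ell)_{ij}\to(\theta_\ell)_{ij}$.

We next show inductively that $\Xi_\ell(A,A')=\lim\operatorname{tr}(K_\ell AK_\ell A')$ exists in $L^2$. Put $\Omega_\ell(A,A')=\Xi_\ell(A,A')-[\theta_\ell;A,A']$. Expand both copies of $K_\ell$, and subtract the product of block traces from each term. By Lemma 2 for $U$, only three contributions remain.

- Two copies of $K^{(0)}$ give $(1-t)^2\Omega_{\ell-1}(A_\Gamma,A'_\Gamma)$.
- The products of $K^{(1)}$ with its transpose give, after contracting $W$,
$$t(1-t)\big(\Xi_{\ell-1}(A_\Gamma,A'_{\mathcal B})+\Xi_{\ell-1}(A_{\mathcal B},A'_\Gamma)\big).$$
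- Two copies of $K^{(2)}$ give $t^2\sigma^{-4}\gamma_\ell^{-2}\lim\operatorname{tr}(YA_\Lambda YA'_\Lambda)$.

For the last term, Lemma 2 for $W$ and the law of large numbers over the $\gamma_\ell d/n$ cells give

$$
\sigma^{-4}\operatorname{tr}(YA_\Lambda YA'_\Lambda)\to\gamma_\ell^2\,\Xi_{\ell-1}(A_{\mathcal B},A'_{\mathcal B})+\frac{\gamma_\ell}n\mathbb E\big[\theta+C/\sigma^2;D^\top A_\Lambda D,D^\top A'_\Lambda D\big].
$$

Adding the contributions yields

$$
\Omega_\ell(A,A')=\Omega_{\ell-1}(T_\ell^*A,T_\ell^*A')+Q_\ell(A,A'),\qquad\Omega_0=0. \tag{5}
$$

*Step 6: the head.* Write the rows of $W_{\rm out}$ as $\varsigma_dd^{-1/2}\omega_o$, with $\omega_o$ standard Gaussian. Put $g_{o,(a,k)}=B^{-1}p_k\,\partial_ol(f_a,y_a)$. The chain rule gives

$$
\frac{|\Delta x_\ell|^2}{\eta^2\varsigma_d^2d^2}=\sum_{o,o',i,j}g_{o,i}\,g_{o',j}\,\frac{\omega_o^\top H_{ij}\omega_{o'}}d,\qquad H\approx JK_\ell^2J^\top,\quad J=J_L\cdots J_{\ell+1}.
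$$

The matrix $H$ is bounded and independent of the $\omega_o$. Hence each quadratic form is $\simeq\mathbf 1_{o=o'}\operatorname{tr}H_{ij}$. By Lemma 2, conjugation by each successive $J_k$ acts on the limiting block traces as $T_k$. These limits are deterministic.

By Step 1, $\mathbb E\sum_og_og_o^\top\to\mu_L$. Conditionally on the labels, the $g_o$ have fourth moments $O(1+\max_a|y_a|^4)$. Conditional Cauchy–Schwarz therefore lets us replace the quadratic forms by their limits inside the expectation. We obtain $m\mathcal E_\ell=\Xi_\ell(\mu_\ell,I)$, and iterating (5) proves (4).

The same argument applies to each token separately. For $z_\ell$, the energy of token $i$ is multiplied by $s_\ell(G_\ell)_{ii}$. Finally, $(G_\ell)_{ii}\le1$ because $M_{ii}\le1$. ∎

## Appendix B. Token Geometry at Large Depth

Below, $c>0$ denotes a constant that may change from line to line. The symbol $\varepsilon_\ell$ denotes any scalar or matrix whose norm is at most a bounded function of $\tau_\ell$ decreasing to zero. That function does not depend on $L$ or the schedule.

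Let $\tau_\ell^F=\sum_{k\le\ell,\ k\text{ even}}t_k$. On any interval of units, attention and FFN units each carry at least a quarter of $\sum t_k$, up to an additive constant. Also $\prod_{k\le\ell}(1-t_k)\ge e^{-O(\tau_\ell)}$.

The function $\kappa$ is increasing and convex, with $\kappa''(r)=1/(\pi\sqrt{1-r^2})$. Thus $\kappa(r)=\sum_k\kappa_kr^k$, where $\kappa_k\ge0$, every even coefficient is positive, and $\sum_kk\kappa_k=\kappa'(1)=1$.

### B.1 Minima over cones

For each token prescribe one of the conditions $w_i\ge0$, $w_i\le0$ or $w_i=0$, not always the last. Let $q(G)$ be the minimum of $w^\top Gw$ over vectors obeying these conditions with $|w|_1=1$.

Since $\Lambda_\ell$ is diagonal with entries at least one, $q(C_\ell)\ge q(G_\ell)$. Hence

$$
q(G_\ell)\ge(1-t_\ell)\,q(G_{\ell-1})+t_\ell\,q(M_\ell). \tag{6}
$$

If the conditions are constant on each sequence, then $w\mapsto P^\top w$ preserves both the conditions and $|w|_1$. In that case $q(M_\ell)\ge q(C_{\ell-1})$ at attention units, so *attention never decreases $q(G_\ell)$*.

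**Lemma 3 (Collapse).** *All entries of $G_\ell$ and $C_\ell$ equal $1-\varepsilon_\ell$. Entries within one sequence, including diagonal entries, equal $1-O(e^{-c\tau_\ell})$. Moreover,*

$$
\Lambda_\ell=I+O(e^{-c\tau_\ell}),\qquad\Gamma_\ell=I+O(t_\ell e^{-c\tau_\ell}). \tag{7}
$$

**Proof.** Impose $w_i\ge0$ for all $i$, and put $r_\ell=q(G_\ell)\in[0,1]$. At an FFN unit, Jensen's inequality with weights $w_iw_j$ gives $q(M_\ell)\ge\kappa(r_{\ell-1})$.

The function $\kappa(r)-r$ is positive and decreasing on $[0,1)$. By (6), $r_\ell$ is nondecreasing and $1\ge\tau^F_\ell(\kappa(r_\ell)-r_\ell)$. Hence $r_\ell=1-\varepsilon_\ell$. Testing with weight $1/2$ on each of $i,j$ gives $(G_\ell)_{ij}\ge2r_\ell-1$, which proves the first claim.

Once $\tau_\ell$ exceeds a constant, we thus have $0\le G_\ell\le C_\ell$ entrywise. Let $e_\ell$ be the maximum of $1-(G_\ell)_{ij}$ over $i,j$ in a common sequence. An FFN unit then does not increase $e_\ell$, since $\kappa(r)\ge r$. At an attention unit, writing $1$ for the first token of the sequence,

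$$
1-M_{ij}=\mathbb E\sum_{k,l}P_{ik}P_{jl}(1-C_{kl})\le\big(1-\mathbb E[P_{i1}P_{j1}]\big)e_{\ell-1}.
$$

The last expectation is positive and continuous on the compact set of correlation matrices, so it is at least $c$. Thus $e_\ell\le(1-ct_\ell)e_{\ell-1}$ at attention units, and $e_\ell=O(e^{-c\tau_\ell})$.

Finally, $(G_\ell)_{ii}\ge\max\{r_\ell,\prod_{k\le\ell}(1-t_k)\}\ge c$, and $\Gamma_{ii}^2-1=t(\tilde G_{ii}-M_{ii})/(G_\ell)_{ii}$. Both $\tilde G_{ii}$ and $M_{ii}$ are $1-O(e^{-c\tau_\ell})$. This gives (7). ∎

### B.2 Angles between sequences

Let $\vartheta_{ab,\ell}$ be the arccosine of the entry of $C_\ell$ for the first tokens of sequences $a$ and $b$. By Lemma 3 and the triangle inequality for angles, every angle between a token of $a$ and a token of $b$ equals $\vartheta_{ab,\ell}+O(e^{-c\tau_\ell})$.

**Lemma 4.** *For a separated batch, $a\ne b$, and sufficiently large $\tau_\ell$,*

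$$
\vartheta_{ab,\ell}=(3\pi+\varepsilon_\ell)/\tau_\ell^F.
$$

**Proof.** The main task is to show that attention cannot merge two sequences exponentially fast. Let $q$ correspond to $w\ge0$ on $a$, $w\le0$ on $b$, and $w=0$ elsewhere.

*Step 1: an initial gap.* Take $i$ in $a$ and $j$ in $b$. Apply (6) to the conditions $w_i\ge0$, $w_j\le0$, with all other entries zero. On a correlation matrix, this minimum equals $(1-C_{ij})/2$. Separation therefore gives $1-(C_\ell)_{ij}\ge ce^{-O(\tau_\ell)}$.

Choose a fixed bounded window of normalized depth on which all correlations are nonnegative and the FFN units have total weight $\sum t_k\ge1$. On this window, $C_\ell$ lies in a fixed compact set of nonnegative correlation matrices whose entries between $a$ and $b$ are less than one. For such $C$ and admissible $w$,

$$
\lim_{k\to\infty}w^\top C^{\circ k}w=\sum_{i,j:\,C_{ij}=1}w_iw_j\ge|w|_2^2>0 .
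$$

Each $C^{\circ k}$ is positive semidefinite, so $w^\top\kappa(C)w>0$. By compactness, $q(\kappa(C))\ge c$. By (6), $q(G_\ell)\ge c$ at the end of the window.

*Step 2: the gap decays subexponentially.* Realize a correlation matrix $C$ with positive entries by unit vectors $e_i$. Put $c_i=C_{i1}$ and $c_*=\min_ic_i$. Write $e_i=c_i(e_1+\zeta_i)$, where $\zeta_i\perp e_1$ and $|\zeta_i|^2\le\zeta_*^2:=c_*^{-2}-1$.

For admissible $w$ and $k\ge1$, set $u_i=c_i^kw_i$. The binomial expansion and the Schur product theorem give

$$
w^\top C^{\circ k}w=\sum_{i,j}u_iu_j\big(1+\langle\zeta_i,\zeta_j\rangle\big)^k\ge\Big(\sum_iu_i\Big)^2+k\Big|\sum_iu_i\zeta_i\Big|^2 .
$$

Move mass $|\sum_iu_i|/2$ from the heavier sign to the lighter one. This gives a vector $u'$ obeying the same sign conditions, with

$$
\sum_iu'_i=0,\qquad |u'|_1=|u|_1\ge c_*^k,\qquad |u-u'|_1=\Big|\sum_iu_i\Big| .
$$

Since $\sum_iu_i'\zeta_i=\sum_i(u'_i/c_i)e_i$ and $c_i\le1$,

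$$
c_*^k\sqrt{q(C)}\le\Big|\sum_iu'_i\zeta_i\Big|\le\Big|\sum_iu_i\zeta_i\Big|+\zeta_*\Big|\sum_iu_i\Big|\le\sqrt{k^{-1}+\zeta_*^2}\,\sqrt{w^\top C^{\circ k}w}.
$$

Squaring and summing against $\kappa_k$ gives

$$
q(\kappa(C))\ge q(C)\sum_{k\ge1}\frac{k\kappa_kc_*^{2k}}{1+k\zeta_*^2}.
$$

The sum tends to $1$ as $c_*\to1$, by dominated convergence. Lemma 3 and (6) now give $q(G_\ell)\ge(1-t_\ell\varepsilon_\ell)q(G_{\ell-1})$, with a factor that is always at least $1-t_\ell$. Together with Step 1, this shows that for large $\tau_\ell$,

$$
\delta_\ell:=1-\cos\vartheta_{ab,\ell}\ge2q(G_\ell)\ge e^{-\varepsilon_\ell\tau_\ell}. \tag{8}
$$

*Step 3: the scalar recursion.* At an attention unit, $M_{ij}$ averages entries of the block of $C$ containing $(i,j)$. Hence $M_{ij}=C_{ij}+O(e^{-c\tau_\ell})$. At an FFN unit, use $\kappa(\cos\vartheta)-\cos\vartheta=\vartheta^3/(3\pi)+O(\vartheta^5)$. By (1) and (7),

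$$
\delta_\ell=\delta_{\ell-1}-t_\ell\Big(\frac{\mathbf 1_{\ell\text{ even}}}{3\pi}+\varepsilon_\ell\Big)(2\delta_{\ell-1})^{3/2}+O(t_\ell e^{-c\tau_\ell}).
$$

By (8), the last error can be absorbed into $\varepsilon_\ell$. Since $\delta_{\ell-1}=\varepsilon_\ell$, it follows that

$$
(2\delta_\ell)^{-1/2}-(2\delta_{\ell-1})^{-1/2}=t_\ell\Big(\frac{\mathbf 1_{\ell\text{ even}}}{3\pi}+\varepsilon_\ell\Big).
$$

Sum from a fixed large normalized depth, where (8) bounds the initial value, and use $\vartheta\sim\sqrt{2\delta}$. ∎

## Appendix C. Proofs of Propositions 1–3

### C.1 Reduction to one variable per sequence

For a $B\times B$ matrix $A$, let $A^\uparrow=A\otimes\mathbf 1\mathbf 1^\top$ be its block-constant $m\times m$ extension. Define

$$
g_{ab}(h,\ell)=\prod_{h<k\le\ell,\ k\text{ even}}\Big(1-\frac{t_k\vartheta_{ab,k-1}}\pi\Big)\in(0,1],\qquad
\iota_h=\frac{(1+\gamma_h)t_h}{\sigma^2},
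$$

$$
\nu_h=2t_h-\mathbf 1_{h\text{ even}}\,(1-2/\gamma)\,t_h^2,\qquad
\bar\theta_\ell=\sum_{h\le\ell}\iota_h\,g(h,\ell).
$$

Note that $g_{aa}=1$, and that $\iota_h$ and $\nu_h$ are $\Theta(t_h)$.

**Lemma 5.** *For every batch and schedule,*

$$
\mathcal E_\ell=\frac1B\sum_{h\le\ell}\nu_h\operatorname{Tr}\big(\bar\theta_h^{\,2}\,(R\circ g(h,L))\big)+\varepsilon_\ell(1+\tau_\ell)^3. \tag{9}
$$

**Proof.** We use the entrywise maximum norm. Splitting the sum at normalized depth $\sqrt{\tau_\ell}$ shows that

$$
\sum_{h\le\ell}t_h\varepsilon_h(1+\tau_h)^k=\varepsilon_\ell(1+\tau_\ell)^{k+1}. \tag{10}
$$

*Step 1: propagation.* Suppose the inputs of an attention cell are equal within each sequence. Then $P$ is the matrix $P_0$ that averages uniformly over visible tokens. The derivatives in the queries and keys vanish, because the values are equal and the rows of $P$ sum to one. Thus $D=P_0\otimes[0\ 0\ I_n]$.

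By Lemma 3, the cell input at unit $k$ is within $O(e^{-c\tau_k})$ of such an input in every moment. The derivatives of $D$ grow at most polynomially. Hence

$$
\mathcal B(A)=P_0AP_0^\top+O(e^{-c\tau_k})\|A\|.
$$

At an FFN unit, $\mathcal B$ multiplies block $(a,b)$ by $1-\vartheta_{ab,k-1}/\pi$, up to the same error.

By (7), $T_k$ is therefore within $O(t_ke^{-c\tau_k})$ of a contraction that sends $A^\uparrow$ to $(g(k-1,k)\circ A)^\uparrow$. These errors sum over $k>h$ to $O(e^{-c\tau_h})$. Telescoping gives

$$
\|T_{\ell:h}\|=O(1),\qquad T_{\ell:h}A^\uparrow=(g(h,\ell)\circ A)^\uparrow+O(e^{-c\tau_h})\|A\|. \tag{11}
$$

*Step 2: the mean kernel.* By Lemma 3, the additive term in (2) at unit $h$ is $\iota_h(\mathbf 1\mathbf 1^\top+\varepsilon_h)$. By (10) and (11), $\theta_h=\bar\theta_h^{\,\uparrow}+\varepsilon_h(1+\tau_h)$. Also $\bar\theta_h-\bar\theta_{h-1}=\varepsilon_h(1+\tau_h)$, because all angles are $\varepsilon_h$.

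*Step 3: the forms $Q_h$.* Evaluate (3) at $C=\mathbf 1\mathbf 1^\top$, $\Lambda=\Gamma=I$ and a block-constant $\theta$, omitting the bounded shift $C/\sigma^2$.

For attention, $P_0\theta=\theta P_0^\top=\theta$. The result is $(2t(1-t)+2t^2)[\theta;A,A']$.

For an FFN, $D=\sqrt2\,\mathbf 1_{u>0}I$ for a single centered Gaussian $u$. The result is $(2t(1-t)+t^2+2t^2/\gamma)[\theta;A,A']$.

Both coefficients equal $\nu_h$. Every term of (3) contains a factor $t$, and the cell moments are continuous in $C$. Lemma 3 and Step 2 thus give, for bounded $A,A'$,

$$
Q_h(A,A')=\nu_h[\bar\theta_h^{\,\uparrow};A,A']+t_h\varepsilon_h(1+\tau_h)^2 .
$$

*Step 4: summation.* Let $A^\Sigma$ be the $B\times B$ matrix of block sums of $A$. Then $[\bar\theta^{\,\uparrow};A,A']=[\bar\theta;A^\Sigma,A'^\Sigma]$.

Lemma 3 and dominated convergence give $R^{(L)}=R+\varepsilon_L$. By duality in (11), the matrices $\mu_h$ and $T^*_{\ell:h}I$ are bounded, with

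$$
\mu_h^\Sigma=R\circ g(h,L)+\varepsilon_h,\qquad (T^*_{\ell:h}I)^\Sigma=NI+\varepsilon_h .
$$

Substitute these into (4). Its first term is $O((1+\tau_\ell)^2)$, and (10) bounds the remaining errors. This proves (9). ∎

**Proof of Proposition 1.** All matrices in (9) have nonnegative entries. The entries of $\bar\theta_h$ are $O(\tau_h)$, and its diagonal entries are $\Theta(\tau_h)$. Since $\rho_1>0$, the trace is $\Theta(\tau_h^2)$. Finally, $\tau_\ell^3/3\le\sum_{h\le\ell}t_h\tau_h^2\le\tau_\ell^3$. ∎

### C.2 Sharp constants

Suppose that the batch is separated and that, uniformly in $\ell$,

$$
\tau^F_\ell=\lambda\tau_\ell+O(1),\qquad\sum_{h\le\ell}\iota_h=\iota\tau_\ell+O(1),\qquad\sum_{h\le\ell}\nu_h=\nu\tau_\ell+O(1), \tag{12}
$$

with $\lambda,\iota,\nu=\Theta(1)$. For $a\ne b$ and large $\tau_h$, Lemma 4 gives

$$
-\log g_{ab}(h,\ell)=(3+\varepsilon_h)\log(\tau^F_\ell/\tau^F_h).
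$$

Hence $g_{ab}(h,\ell)=(\tau_h/\tau_\ell)^3+\varepsilon_h$, uniformly in $\ell\ge h$.

Summation by parts in (12) gives $\sum_{h\le\ell}\iota_h\tau_h^k=\iota\tau_\ell^{k+1}/(k+1)+O((1+\tau_\ell)^k)$, and likewise for $\nu_h$. Taking $k=0,3$ yields

$$
\bar\theta_h=\iota\tau_h\,\frac{3I+\mathbf 1\mathbf 1^\top}4+\varepsilon_h(1+\tau_h).
$$

The square of $(3I+\mathbf 1\mathbf 1^\top)/4$ has diagonal entries $(B+15)/16$ and off-diagonal entries $(B+6)/16$. The leading term of (9) is therefore

$$
\frac{\iota^2}{16B}\sum_{h\le\ell}\nu_h\tau_h^2\Big((B+15)\rho_1+(B+6)\rho_2\frac{\tau_h^3}{\tau_L^3}\Big).
$$

Taking $k=2,5$, we conclude that as $\tau_L\to\infty$, uniformly in $\ell\le L$,

$$
\mathcal E_\ell=\nu\iota^2\tau_L^3\big(\Phi(\tau_\ell/\tau_L)+o(1)\big). \tag{13}
$$

**Proof of Proposition 2.** The weights $t_\ell$ alternate between $t_A$ and $t_F$. Thus (12) holds uniformly in $\alpha\ge1$, with

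$$
\lambda=\frac{t_F}{t_A+t_F},\qquad \iota=\frac{2t_A+(1+\gamma)t_F}{\sigma^2(t_A+t_F)},\qquad \nu=\frac{2t_A+2t_F-(1-2/\gamma)t_F^2}{t_A+t_F}.
$$

Here $\tau_L=(t_A+t_F)L/2\to\infty$ and $\tau_\ell/\tau_L=\ell/L+O(1/L)$. Averaging (13) gives $\hat\eta_x^{-2}\sim\nu\iota^2\tau_L^3\bar\Phi$, which is the stated formula. ∎

**Proof of Proposition 3.** Now $s_\ell=\frac34\sigma^4\ell+O(1)$. Up to $O(\ell^{-2})$, the weight $t_\ell$ equals $4/(3\ell)$ for odd $\ell$ and $2/(3\ell)$ for even $\ell$. Hence $\tau_\ell=\log\ell+O(1)$, and (12) holds with

$$
\lambda=\tfrac13,\qquad\iota=\frac{5+\gamma}{3\sigma^2},\qquad\nu=2 .
$$

For each fixed $\epsilon>0$, we have $\tau_\ell/\tau_L\to1$ uniformly over $\ell\ge\epsilon L$. Averaging (13) gives $\hat\eta_x^{-2}\sim2\iota^2\Phi(1)\log^3L$.

By Lemmas 1 and 3, the energy of $z_\ell$ is $s_\ell\mathcal E_\ell(1-\varepsilon_\ell)$. Since $L^{-1}\sum_\ell s_\ell\sim\frac38\sigma^4L$,

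$$
\hat\eta_z^{-2}\sim\frac{(5+\gamma)^2}{12}\,\Phi(1)\,L\log^3L .
$$

For an arbitrary batch with $R$ entrywise nonnegative, use Proposition 1 in place of (13). ∎

**No final LayerNorm.** Suppose the fan-in head reads $z_L$ and the loss is squared. In Step 6 of A.3, the output covariance is then computed from $s_LG_L$, and the gradient in $\hat z_L$ gains a factor $s_L^{1/2}\Lambda_L^{-1}$. By Lemma 3,

$$
\mu_L=s_L^2\Big(\frac{\mathbf 1\mathbf 1^\top}{n_{\rm out}B^2}\otimes pp^\top+\varepsilon_L\Big).
$$

Formula (4) is linear in $\mu_L$, so the preceding argument gives $\hat\eta_z^{-2}=\Theta(L^3\log^3L)$.

## Appendix D. Proof of Proposition 4

The function $\phi(u)^2/u$, extended by zero at the origin, is locally Lipschitz. Gaussian integration by parts gives $\mathbb E\phi^2=\sigma^2\mathbb E[2\phi\phi'/u-\phi^2/u^2]$. Therefore

$$
\sigma^2\,\mathbb E\phi'^2-\mathbb E\phi^2=\sigma^2\,\mathbb E(\phi'-\phi/u)^2\ge0 .
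$$

Equality holds exactly when $\phi(u)/u$ is constant on each half-line.

The proof of Lemma 1 uses only polynomial growth and almost sure continuity of $\psi$ and $\partial\psi$. It therefore applies with $v_\ell=v_F$ at FFN units. For one token, $G=C=M=\Lambda=\Gamma=1$. The map $T_\ell$ is multiplication by $1$ for odd $\ell$ and by $1+t_\ell(\chi-1)$ for even $\ell$.

Put $\Pi_\ell=\prod_{k\le\ell}T_k$. Equations (2)–(4) give

$$
\theta_\ell=\Theta\Big(\Pi_\ell\sum_{k\le\ell}\frac{t_k}{\Pi_k}\Big),\qquad
\mathcal E_\ell=\rho_1\Pi_L\Pi_\ell\Big(\frac{\theta_\ell^2}{\Pi_\ell^2}+\sum_{h\le\ell}\frac{Q_h(1,1)}{\Pi_h^2}\Big),
$$

where $ct_h\theta_{h-1}^2\le Q_h(1,1)=O\big(t_h(1+\theta_{h-1}^2)\big)$.

If $\chi=1$, then $\Pi_\ell=1$ and $\mathcal E_\ell=\Theta(\tau_\ell^3)$. This gives the post-norm rate $\Theta(L^{-3/2})$.

If $\chi>1$, then $\Pi_k\ge ce^{c\tau_k}$, so $\sum_{k\le\ell}t_k/\Pi_k=\Theta(1)$. Thus $\theta_\ell=\Theta(\Pi_\ell)$ and

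$$
\mathcal E_\ell=\Theta\big(\Pi_L\Pi_\ell(1+\tau_\ell)\big).
$$

In the post-norm case, $\Pi_\ell=\big((1+\chi v_F)/(1+v_F)\big)^{\lfloor\ell/2\rfloor}$ and $\tau_\ell=\Theta(\ell)$. The average energy is $\Theta(\Pi_L^2)$.

In the pre-norm case, $\Pi_\ell=\Theta(\ell^\beta)$, $s_\ell=\Theta(\ell)$ and $\tau_\ell=\log\ell+O(1)$. The average energy of $z_\ell$ is $\Theta(L^{1+2\beta}\log L)$.

Taking inverse square roots proves the proposition. ∎
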